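# An Entropy Lower Bound on the Age of Information in Ultra-Dense CSMA Systems with Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far better control can reduce the average age of information (AoI) in the carrier sense multiple access (CSMA) system of Zhou and Saad. There, $N$ identical devices share $M$ noisy channels, and $N\to\infty$ with $\gamma=N/M$ fixed. A device obtains a channel at a rate of at most $w$ times the fraction of idle channels. It then transmits continuously, with exponential transmission times, and releases the channel no later than its first success. An explicit lower bound $\Delta^\circ$ is derived for all causal policies that obey these rules, including centralized and nonstationary ones. A distributed threshold policy achieves at most $\Delta^\circ+1/\lambda$, where $\lambda$ is the Poisson packet arrival rate. Hence $\Delta^\circ$ is the exact minimum AoI when fresh packets are always available. For large finite $\lambda$, the threshold policy is within $O(\lambda^{-2}\ln\lambda)$ of optimal. The mean-field AoI of the best policy of Zhou and Saad is shown to be less than twice the minimum for all parameters, and the factor two is sharp. With always-fresh packets, that policy is optimal if and only if $\gamma\le1$.

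**Index Terms:** Age of information, CSMA, mean-field control, lower bound, cumulative residual entropy.

## I. Introduction

In a dense Internet of Things (IoT), each device that occupies a channel delays the status updates of all the others. Zhou and Saad [1], [2] captured this effect in a multichannel CSMA model where a waiting device enters service at rate $w$ times the fraction of idle channels. For noisy channels, [1] computes the mean-field AoI of three policies. In its numerical comparisons, the best is policy (S) with preemption, which contends when a packet arrives and retransmits until it succeeds. How much another policy could gain is not determined there.

Related results fall into two groups. The first analyzes or optimizes particular protocols. The work in [3] optimizes CSMA backoff rates, which are capped to keep collisions negligible, and [4] makes the rates depend on the ages. Age thresholds are studied for ALOHA in [5], [6], where [5] obtains a gain of a factor two, and for CSMA through mean-field approximations in [7], [8]. In [9], a threshold is shown to be the best response to a given mean field. The second group gives lower bounds for general policies [5], [10], [11]. These bounds rest on limits on the rate of arrivals, transmissions or deliveries, and they do not charge for the irregularity caused by random backoff. In the model of [1], the throughput argument gives only $\gamma/(2\nu)$, where $\nu$ is the success rate of a busy channel.

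A tight bound must control the variance of the inter-delivery time. The difficulty is that the policy itself determines the fraction of idle channels, so the control problem is nonconvex, and its best stationary fixed point need not be optimal. To see the danger, suppose that an access rate of average $k$ could be concentrated in impulses of period $P$. From a fixed starting phase, the waiting time would have variance $P^2e^{-kP}/(1-e^{-kP})^2$, which is below the stationary value $1/k^2$. A controller could try to imitate this by synchronizing the devices or by making them release channels early.

The main contribution of this paper is a converse that excludes such gains. As $N\to\infty$, no causal policy that keeps the access rules of [1], stated in Section II, has an average AoI below

$$
\Delta^\circ=\min_{T}\left\{\frac T2+\frac{1}{2\nu^2T}+\frac{T}{2w^2(T-\gamma/\nu)^2}\right\},
$$

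where $T$ ranges over the feasible mean inter-delivery times. A threshold policy attains this value with always-fresh packets, and comes within $1/\lambda$ of it otherwise. For every fixed $\lambda$, the minimum AoI therefore has the expansion

$$
\frac{\gamma}{2\nu}+\frac34\left(\frac{2\gamma}{\nu w^2}\right)^{1/3}+O(1),\qquad\gamma\to\infty,
$$

whereas policy (S) gives $\gamma/\nu+O(1)$.

The threshold policy is not new [5]–[8]. To our knowledge, the matching converse is. Its proof uses an empirical version of the cumulative residual entropy [12]. For a single lifetime, that entropy is known to be at most the standard deviation [13], [14], and Lemma 3 adapts this inequality. The main new step is Lemma 2, which shows that carrier sensing forces the entropy to be large however the channel occupancy fluctuates.

Section II gives the model, and Section III derives the lower bound. Section IV proves achievability and makes the comparison with [1]. Section V gives numerical values, and Section VI concludes.

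## II. System Model

There are $N$ identical devices and $M=N/\gamma$ channels. Packets arrive at the devices according to independent Poisson processes of rate $\lambda$. We include the case $\lambda=\infty$, in which a packet of age zero is available at every instant, including the instant of delivery.

Transmission times are exponential with rate $\mu$, and a transmission succeeds with probability $p\in(0,1]$. Thus each device has an independent Poisson clock of rate $\nu\triangleq\mu p$, and a tick is a *success* if the device is in service. We write $C\triangleq\gamma/\nu$. At time zero, every device has just delivered a packet of age zero, and we count these deliveries as successes.

### A. CSMA-Type Access and Admissible Policies

Let $\sigma_n(t)=1$ if device $n$ is in service and $\sigma_n(t)=0$ otherwise. Let $s(t)=\frac1N\sum_n\sigma_n(t)$. We keep three rules from [1]:

1. A device outside service enters service at rate $w_n(t)(1-\gamma s(t))$, where its waiting rate satisfies $0\le w_n(t)\le w$.
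2. A device in service transmits continuously.
3. A device releases its channel upon a success.

A *policy* chooses the waiting rates, chooses which of the arrived packets to transmit, and may make a device release its channel at any time before a success. Preemption and repetition of packets are allowed. Decisions may be randomized and may depend on the entire past of all devices. Policies (I), (W) and (S) of [1], with or without preemption, belong to this class.

### B. Average AoI Metric

Let $\Delta_n(t)$ be the age of the newest packet received from device $n$. The average AoI of a policy is

$$
\bar\Delta\triangleq\liminf_{\tau\to\infty}\frac1{N\tau}\sum_{n=1}^N\int_0^\tau\mathbb E[\Delta_n(t)]\,dt. \tag{1}
$$

Let $\Delta^*_N$ be its infimum over all policies. We use $\Delta^*$ for any limit point of $\Delta_N^*$ as $N\to\infty$ with $\lambda,\nu,w,\gamma$ fixed.

For $T>C$, define

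$$
k(T)\triangleq w\left(1-\frac CT\right),\qquad
\Psi(T)\triangleq\frac T2+\frac{\nu^{-2}+k(T)^{-2}}{2T}. \tag{2}
$$

Let $T_\lambda>C$ be the unique solution of $T=1/\lambda+1/\nu+1/k(T)$. By [1, Theorems 1 and 3], the mean-field AoI of policy (S) with preemption is

$$
\Delta_{\rm S}=T_\lambda+\frac{\lambda+k+\nu}{(\lambda+\nu)(\lambda+k)}-\frac{\lambda+k+\nu}{\lambda k+\lambda\nu+k\nu},\qquad k=k(T_\lambda). \tag{3}
$$

For $\lambda=\infty$, we take the limit $T_\infty-1/(k+\nu)$, which equals $\Psi(T_\infty)$.

Our lower bound is

$$
\Delta^\circ\triangleq\min_{T\ge T_\infty}\Psi(T). \tag{4}
$$

Since $T/(T-C)^2=1/(T-C)+C/(T-C)^2$, the function $\Psi$ is strictly convex. We denote the unique minimizer in (4) by $T^\circ$.

## III. Lower Bound on the Average AoI

### A. Preliminaries on Time Averages

Fix a policy with $\bar\Delta<\infty$ and a sequence $\tau_i\to\infty$ attaining (1). For a process $\xi$, write

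$$
\langle\xi\rangle\triangleq\lim_{i\to\infty}\frac1{\tau_i}\int_0^{\tau_i}\mathbb E[\xi(t)]\,dt.
$$

We pass to a subsequence along which the finitely many averages used below exist. An omitted device index means that we also average over the devices.

The *drift* of a process is its derivative between jumps plus its jump sizes weighted by their rates. If $\mathbb E|\xi(\tau_i)|=o(\tau_i)$, the drift of $\xi$ is at most $d(t)$, and early releases do not increase $\xi$, then $\langle d\rangle\ge0$. This follows by compensating the jumps and needs no stationarity.

Put $c=1+1/M$, and define

$$
\kappa(t)\triangleq w(c-\gamma s(t)),\qquad \phi\triangleq\frac1{\langle\kappa\rangle},\qquad T\triangleq\frac1{\nu\langle s\rangle}.
$$

Here $\kappa(t)\in[w/M,2w]$ bounds the access rate of each device, and $T$ is the mean inter-delivery time. Since $\nu s=(c-\kappa/w)/C$, we have

$$
\frac\phi T=\frac{c\phi-1/w}{C}. \tag{5}
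$$

**Lemma 1.** *Every policy with $\bar\Delta<\infty$ satisfies $1/\nu+\phi\le T\le2\bar\Delta$ and $\phi\le\langle1/\kappa\rangle\le C+1/w$.*

*Proof:* See Appendix A. ∎

### B. The Cohort Entropy

Let $a_n(t)$ be the age of the newest packet at device $n$. Fix $\ell\ge0$ and integers $q,K\ge1$. Let $\hat a_n(t)$ be the largest element of $\{0,\ell/q,\dots,(q-1)\ell/q\}$ that does not exceed $a_n(t)$. A success of device $n$ at time $t$ receives the *mark* $\hat a_n(t)$. Marks are needed only for the refinement at large finite $\lambda$, so on a first reading one may take $\ell=0$ and $q=1$.

Let $b_n(t)$ be the time since the latest success of device $n$, and let $z_n(t)$ be $b_n(t)$ plus the mark of that success. Then $b_n\le z_n\le\Delta_n$. Let $\rho\triangleq\nu\langle\sigma\hat a\rangle$ be the sum of the marks per device and per unit time.

For each mark, divide the successes with that mark, over all devices and in chronological order, into *cohorts* of $K$. At time $t$, let $m_j\le K$ be the number of successes placed in cohort $j$ so far. Let $f_j\le m_j$ be the number of devices that are outside service and whose latest success belongs to cohort $j$. The *cohort entropy* is

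$$
H(t)\triangleq\frac1N\sum_{j:f_j\ge1}f_j\ln\frac{m_j}{f_j}. \tag{6}
$$

A cohort contributes nothing while all of its members are still outside service, and nothing once none remains. Thus $H$ measures how widely the access times of devices with similar ages are spread.

**Lemma 2.** *Every policy with $\bar\Delta<\infty$ satisfies $\langle H\rangle\ge\phi/T-\varepsilon$, where*

$$
\varepsilon^2=\left(C+\frac1w\right)\left[2w\left(\frac qN+\frac{\nu+\bar\Delta}{\sqrt K}\right)+\frac{\nu+w(1+\ln K)^2}{N}\right].
$$

*Proof:* See Appendix B. ∎

The next lemma converts entropy into age.

**Lemma 3.** *Every policy with $\bar\Delta<\infty$ satisfies*

$$
\bar\Delta\ge\frac T2+\frac{\nu^{-2}-\phi^2}{2T}+\phi\langle H\rangle+\left(T-\frac\ell2\right)\rho-\frac{qKT}{N}.
$$

*Proof:* See Appendix C. ∎

### C. Characterization of the Lower Bound

Substituting Lemma 2 into Lemma 3 produces the function $\Psi$, up to errors that vanish as $N$ grows.

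**Theorem 1.** *Fix $\nu,w,\gamma>0$ and $\lambda\in(0,\infty]$. Every policy of Section II-A satisfies*

$$
\bar\Delta\ge\Delta^\circ-O(N^{-1/5})\qquad\text{and}\qquad\bar\Delta\ge\frac1\lambda+\frac1\nu, \tag{7}
$$

*where the implied constant does not depend on the policy. Moreover, as $\lambda\to\infty$ with $\nu,w,\gamma$ fixed,*

$$
\Delta^*\ge\Delta^\circ+\frac1\lambda-O\!\left(\frac{\ln\lambda}{\lambda^2}\right). \tag{8}
$$

*Proof:* See Appendix D. ∎

## IV. Mean-Field Optimality for Dense IoT

Given $T\ge T_\infty$, put $\theta=T-1/\nu-1/k(T)\ge0$. Under the *threshold policy*, each device stays idle for time $\theta$ after a success. It then waits with rate $w$ until it obtains a channel, and keeps the channel until its next success. It always transmits its newest packet, with preemption, even if that packet has already been delivered. A device needs only a timer and its own acknowledgments.

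**Theorem 2.** *For fixed $T\ge T_\infty$, the threshold policy satisfies*

$$
\bar\Delta\le\Psi(T)+\frac1\lambda+O(N^{-1/2}),
$$

*even if the limit inferior in (1) is replaced by a limit superior.*

*Proof:* See Appendix E. ∎

Taking $T=T^\circ$ and using Theorem 1, we obtain

$$
\max\left\{\Delta^\circ,\frac1\lambda+\frac1\nu\right\}\le\Delta^*\le\Delta^\circ+\frac1\lambda. \tag{9}
$$

For $\lambda=\infty$, this gives $\Delta_N^*\to\Delta^\circ$. Central coordination, synchronization and early release then give no gain over a local timer. For large finite $\lambda$, (8) shows that their gain is $O(\lambda^{-2}\ln\lambda)$, even if the controller observes all arrivals.

We can now quantify how far the best policy of [1] can be improved.

**Theorem 3.** *The mean-field value $\Delta_{\rm S}$ in (3) has the following properties.*

1. *For $\lambda=\infty$, we have $\Delta_{\rm S}=\Delta^*$ if $\gamma\le1$, and $\Delta_{\rm S}>\Delta^*$ if $\gamma>1$.*
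2. *For all parameters, $\Delta_{\rm S}<2\Delta^*$.*
3. *As $\gamma\to\infty$ with $\lambda,\nu,w$ fixed,*

$$
\Delta^\circ=\frac C2+\frac34\left(\frac{2C}{w^2}\right)^{1/3}+O(\gamma^{-1/3}),\qquad\Delta_{\rm S}=C+O(1).
$$

*In particular, $\Delta_{\rm S}/\Delta^*\to2$.*

*Proof:* See Appendix F. ∎

The boundary $\gamma=1$ does not depend on $\mu$, $p$ or $w$. With always-fresh packets, deliberate waiting helps exactly when there are more devices than channels.

## V. Numerical Results and Analysis

The table evaluates the closed-form expressions for $\mu=1.5$, $p=0.7$ and $w=2$, which are values used in [1]. No simulation is involved.

| $\gamma$ | Throughput bound $C/2$ | Threshold $\theta$ at $T^\circ$ | $\Delta^\circ$ | $\Delta_{\rm S}$, $\lambda=\infty$ | $\Delta^\circ+1/\lambda$, $\lambda=0.8$ | $\Delta_{\rm S}$, $\lambda=0.8$ |
|---|---|---|---|---|---|---|
| 1 | 0.48 | 0 | 1.45 | 1.45 | 2.70 | 2.79 |
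| 5 | 2.38 | 3.03 | 3.55 | 4.59 | 4.80 | 5.10 |
| 20 | 9.52 | 15.35 | 11.19 | 18.67 | 12.44 | 18.80 |
| 100 | 47.62 | 84.38 | 50.38 | 94.80 | 51.63 | 94.83 |

For $\gamma=5$ and $\lambda=\infty$, the throughput bound leaves room for a 48% improvement over policy (S), while the largest possible improvement is about 23%. For $\gamma=100$ and $\lambda=0.8$, the two sides of (9) differ by about 2.5%, and the threshold policy improves on policy (S) by more than 45%.

## VI. Conclusion

We have derived a lower bound on the average AoI of all causal policies that obey the access rules of the dense CSMA system of [1]. In the mean-field limit, a distributed threshold policy attains it with always-fresh packets. The bound also shows that two is the sharp factor by which policy (S) with preemption can be improved. For finite $\lambda$, the minimum is determined only within the bounds (8) and (9), and its exact value remains open. Heterogeneous devices, non-exponential transmission times, and protocols that assign or reserve channels are outside the present analysis.

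## Appendix

### A. Proof of Lemma 1

If device $n$ has $R_n$ successes in $[0,\tau]$, then the Cauchy–Schwarz inequality gives $\int_0^\tau b_n\,dt\ge\tau^2/(2R_n)$. By Jensen's inequality, $\bar\Delta\ge\langle b\rangle\ge T/2$. In particular, $T$ is finite.

For $0\le j\le M$, let $F(j)=\sum_{i=0}^{j-1}1/(w(1-i/M))$, and consider the bounded process $F(Ns(t))$. Suppose that $j$ devices are in service.

- If $j<M$, accesses occur at rate at most $(N-j)w(1-j/M)$, and each raises $F$ by $1/(w(1-j/M))$. If $j=M$, there are no accesses.
- Successes occur at rate $\nu j$, and each lowers $F$ by $1/\kappa$.
- Early releases lower $F$.

Therefore,

$$
1-\langle s\rangle\ge\nu\langle s/\kappa\rangle=\frac{c\langle1/\kappa\rangle-1/w}{C}.
$$

This gives $\langle1/\kappa\rangle\le C+1/w$. Jensen's inequality gives $\langle1/\kappa\rangle\ge\phi$. By (5), it follows that $1-1/(\nu T)\ge\phi/T$, which is the remaining claim. ∎

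### B. Proof of Lemma 2

*1) Evolution of the entropy.* Let $g(f,m)=f+f\ln(m/f)$, with $g(0,m)=0$. Each device outside service is counted in exactly one $f_j$, so

$$
G\triangleq H+1-s=\frac1N\sum_jg(f_j,m_j).
$$

Let $J\le N$ be the number of cohorts with $f_j\ge1$. Three kinds of events change $G$.

- A success replaces $(f,m)$ by $(f+1,m+1)$ in one cohort, possibly a new one. By the log-sum inequality, $G$ rises by at least $1/N$. Successes occur at rate $N\nu s$.
- An early release raises some $f_j$ by one. Since $g(\cdot,m)$ is nondecreasing on $[0,m]$, $G$ does not fall.
- An access lowers some $f_j$ by one. This occurs at rate at most $\kappa f_j$, and the total access rate is at most $Nw$.

For an access, we have

$$
0\le g(f,m)-g(f-1,m)=\ln\frac mf+1+(f-1)\ln\Big(1-\frac1f\Big)\le\ln\frac mf+\frac1f,
$$

with $0\ln0=0$. Hence accesses lower $G$ at an expected rate of at most $\kappa(H+J/N)$, in steps of at most $(1+\ln K)/N$.

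*2) A comparison process.* Put $y=\kappa/w=c-\gamma s$. On each sample path, solve

$$
\dot A=1-\kappa A,\qquad\dot V=\kappa(y-V),\qquad A(0)=1/\kappa(0),\quad V(0)=y(0).
$$

Both $A$ and $V$ stay in deterministic compact subsets of $(0,\infty)$, so the derivatives of their logarithms average to zero.

From $\frac{d}{dt}\ln A=1/A-\kappa$, we get $\langle1/A\rangle=\langle\kappa\rangle$. Jensen's inequality then gives $\langle A\rangle\ge\phi$. Likewise,

$$
\frac1w\frac{d}{dt}\ln V=\frac{y(y-V)}{V}=y-V+\frac{(y-V)^2}{V}
$$

gives $\langle V\rangle\ge\langle y\rangle$. Now define

$$
Z\triangleq\frac{\nu cA-\nu/w+V-y}{\gamma}.
$$

These two inequalities and (5) yield

$$
\langle Z\rangle\ge\phi/T. \tag{10}
$$

Since $y/\gamma+s$ is constant, the process $\tilde G\triangleq Z+1-s$ is continuous, and

$$
\frac{d\tilde G}{dt}=\frac{\nu c(1-\kappa A)+\kappa(y-V)}{\gamma}=\nu s-\kappa Z.
$$

*3) Comparison with the entropy.* Let $D=\tilde G-G=Z-H$, which is bounded, and let $D_+=\max\{D,0\}$. The function $h(D)=D_+^2/2$ is nondecreasing and satisfies $h(D+x)\le h(D)+xD_++x^2/2$.

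Put $B=(\nu+w(1+\ln K)^2)/N$. By step 1, early releases do not increase $h(D)$, and its drift is at most

$$
D_+\Big[(\nu s-\kappa Z)-\nu s+\kappa\Big(H+\frac JN\Big)\Big]+\frac B2
=-\kappa D_+^2+\kappa D_+\frac JN+\frac B2.
$$

Using $2D_+J/N\le D_+^2+J/N$ and $\kappa\le2w$, we obtain

$$
\langle\kappa D_+^2\rangle\le2w\langle J\rangle/N+B. \tag{11}
$$

*4) The number of cohorts.* At most $q$ cohorts are incomplete at any time. Cohorts are completed at an average rate of at most $N\nu/K$. On average, therefore, at most $N\nu/\sqrt K$ were completed during the last $\sqrt K$ time units. Every other cohort counted by $J$ has its own device with $b_n\ge\sqrt K$. Thus

$$
\langle J\rangle/N\le q/N+(\nu+\bar\Delta)/\sqrt K.
$$

By the Cauchy–Schwarz inequality, Lemma 1 and (11),

$$
\langle D_+\rangle^2\le\langle1/\kappa\rangle\langle\kappa D_+^2\rangle\le\varepsilon^2.
$$

Since $H\ge Z-D_+$, the lemma follows from (10). ∎

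### C. Proof of Lemma 3

Put $u=T-1/\nu$ and $\theta=u-\phi$. By Lemma 1, $\theta\ge0$. Define

$$
\chi(x)=\begin{cases}u-x,&0\le x\le\theta,\\ \phi e^{-(x-\theta)/\phi},&x>\theta.\end{cases}
$$

For $0\le f\le m$ and $x\ge0$, we claim that

$$
\phi f\ln(m/f)\le f(x-u)+m\chi(x). \tag{12}
$$

Indeed, $f\ln(m/f)\le f(v-1)+me^{-v}$ for every real $v$. For $x>\theta$, take $v=(x-\theta)/\phi$. For $x\le\theta$, take $v=0$ and use $\phi\le u-x$.

Let $x_j(t)$ be the mark of cohort $j$ plus the time since the latest success placed in it. Every device counted in $f_j$ has $z_n\ge x_j$. Summing (12) over the cohorts gives

$$
\phi H\le\frac1N\sum_n(1-\sigma_n)(z_n-u)+\frac1N\sum_jm_j\chi(x_j). \tag{13}
$$

Since $\chi\le u\le T$, incomplete cohorts contribute at most $qKT/N$ to the last term. For a complete cohort with mark $a$, the integral of $m_j\chi(x_j)$ from its completion onward is $K\int_a^\infty\chi$. We have $\int_0^\infty\chi=(u^2+\phi^2)/2$ and $\chi(x)\ge u-x$. As $a\le\ell$, it follows that

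$$
0\le\int_a^\infty\chi(x)\,dx\le\frac{u^2+\phi^2}{2}-a\Big(u-\frac\ell2\Big).
$$

Charge this amount to each success. Per device, successes occur at average rate $1/T$, and marks accumulate at average rate $\rho$. Averaging (13) and using $1-\langle s\rangle=u/T$, we get

$$
\langle(1-\sigma)z\rangle\ge\frac{u^2}{T}+\phi\langle H\rangle-\frac{u^2+\phi^2}{2T}+\Big(u-\frac\ell2\Big)\rho-\frac{qKT}{N}. \tag{14}
$$

The drift of $z_n$ equals $1-\nu\sigma_n(z_n-\hat a_n)$. Also, $\mathbb E[z_n(\tau_i)]=O(\sqrt{\tau_i})$, because $z_n\le b_n+\ell$ and $b_n(\tau)^2\le2\int_0^\tau b_n\,dt$. Hence

$$
\langle\sigma z\rangle=(1+\rho)/\nu. \tag{15}
$$

Add (14) and (15), and use $\bar\Delta\ge\langle z\rangle$ and $1/\nu+u^2/(2T)=T/2+1/(2\nu^2T)$. ∎

### D. Proof of Theorem 1

The age $\Delta_n(t)$ is at least the time since the last tick of the success clock of device $n$, plus the age of its newest packet at that tick. The mean of this sum tends to $1/\nu+1/\lambda$. This proves the second bound in (7).

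For the other bounds, we may assume $\bar\Delta\le\Delta^\circ+1/\lambda$. By Lemma 1, $T$ and $\phi$ are then bounded uniformly in $N$ and in the policy. Fix $\ell$ and $q$, and take $K=\lceil N^{4/5}\rceil$. Lemmas 2 and 3 give

$$
\bar\Delta\ge\frac T2+\frac{\nu^{-2}+\phi^2}{2T}+\Big(T-\frac\ell2\Big)\rho-O(N^{-1/5}).
$$

For large $N$, define $\tilde T$ by $C/\tilde T=C/T-1/M$. Then $T\le\tilde T=T+O(1/N)$ and $k(\tilde T)=1/\phi$. Lemma 1 gives $\tilde T\ge1/\nu+1/k(\tilde T)$, so $\tilde T\ge T_\infty$. The first two terms above are at least $\Psi(\tilde T)-(\tilde T-T)/2$. Therefore,

$$
\bar\Delta\ge\Delta^\circ+\Big(T-\frac\ell2\Big)\rho-O(N^{-1/5}). \tag{16}
$$

Taking $\ell=0$ and $q=1$ completes the proof of (7).

For (8), consider the bounded process $\sigma_n\min\{a_n,\ell\}$. It grows at unit rate when $\sigma_n=1$ and $a_n<\ell$, and arrivals reset it to zero. Accesses do not lower it. Each release, whether early or upon success, lowers it by at most $\ell$. Releases have average rate at most $w$, because each follows an access. Since $\Pr[a_n(t)\ge\ell]\le e^{-\lambda\ell}$, we obtain

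$$
\lambda\langle\sigma\min\{a,\ell\}\rangle\ge\langle s\rangle-e^{-\lambda\ell}-w\ell.
$$

Using $\hat a\ge\min\{a,\ell\}-\ell/q$ and $\nu T\langle s\rangle=1$, we find

$$
T\rho\ge\frac1\lambda-\frac{\nu T}{\lambda}\left(e^{-\lambda\ell}+w\ell\right)-\frac\ell q.
$$

For large $\lambda$, choose $\ell=\lambda^{-1}\ln\lambda$ and $q=\lceil\lambda\rceil$. Since $1/\nu\le T\le2(\Delta^\circ+1/\lambda)$, we have

$$
(T-\ell/2)\rho\ge(1-\nu\ell/2)T\rho\ge1/\lambda-O(\lambda^{-2}\ln\lambda).
$$

Substitute this into (16) and let $N\to\infty$. ∎

### E. Proof of Theorem 2

Here $T$ is the parameter of the policy and $k=k(T)$. Constants are independent of $N$, and $\|\cdot\|$ is the $L^2$ norm.

*1) Concentration.* Let $X(t)$ be the fraction of waiting devices. Put $s^*=1/(\nu T)$ and $X^*=1/(kT)$, so that $\theta/T+X^*+s^*=1$. Let $R_1(t)$ and $R_2(t)$ be the numbers of accesses and successes in $(0,t]$, divided by $N$. Define

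$$
\alpha(t)=R_1(t)-t/T-s^*,\qquad\delta(t)=R_2(t)-t/T.
$$

For $t\ge\theta$, we have $s=R_1-R_2$ and $X(t)=1+R_2(t-\theta)-R_1(t)$. Thus

$$
s(t)-s^*=\alpha(t)-\delta(t),\qquad X(t)-X^*=\delta(t-\theta)-\alpha(t). \tag{17}
$$

The rate of $R_1$ is $w(1-\gamma s)X=1/T+k(X-X^*)-\gamma wX(s-s^*)$. With $\beta(t)=\gamma wX(t)\in[0,\gamma w]$, this gives

$$
\begin{aligned}
d\alpha&=\big[k(\delta(t-\theta)-\alpha)+\beta(t)(\delta-\alpha)\big]dt+d\mathcal M_1,\\
d\delta&=\nu(\alpha-\delta)\,dt+d\mathcal M_2.
\end{aligned} \tag{18}
$$

The martingales $\mathcal M_1$ and $\mathcal M_2$ have predictable quadratic variation rates of at most $w/N$ and $\nu/N$.

Let $\Omega(t)$ be the diameter of $\{\alpha(t)\}\cup\{\delta(t'):t-\theta\le t'\le t\}$, and let $L=\theta+1$. Fix $t_0\ge\theta$ and the realized path of $\beta$. On $[t_0,t_0+L]$, solve the linear system (18) without the martingales, from the same initial data.

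The coupling coefficients are nonnegative and constants are solutions, so this solution stays in the range of its initial data. After a translation and possibly a reflection, that range is $[0,\Omega(t_0)]$ and $\alpha(t_0)\ge\Omega(t_0)/2$. The first component is then at least $\eta_1\Omega(t_0)$ throughout the interval, where $\eta_1=\frac12e^{-(k+\gamma w)L}$. Consequently, the second component is at least $\eta\,\Omega(t_0)$ on $[t_0+1,t_0+L]$, where $\eta=\eta_1(1-e^{-\nu})$.

By Gronwall's inequality, restoring the martingales changes the solution by at most a constant times their largest increment from $t_0$ within the interval. Doob's inequality therefore gives

$$
\|\Omega(t_0+L)\|\le(1-\eta)\|\Omega(t_0)\|+O(N^{-1/2}).
$$

Iterating and using (17), we obtain

$$
\limsup_{t\to\infty}\big(\|s(t)-s^*\|+\|X(t)-X^*\|\big)=O(N^{-1/2}). \tag{19}
$$

*2) Waiting times.* The idle fraction $Y=1-\gamma s$ has drift at least $\nu-(\nu+\gamma w)Y$. Given any history, its expected integral over the next time unit is thus at least a constant $c_0>0$.

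Let $\pi$ be the conditional probability that a waiting device obtains a channel during that time unit. This probability is the expected integral of $wY$ up to the access or the end of the time unit. Hence $\pi\ge wc_0-w\pi$, so $\pi\ge wc_0/(1+w)$. Waiting times therefore have geometric tails, uniformly in $N$. In particular,

$$
Q(t)\triangleq\frac1N\sum_{n\text{ waiting}}(b_n(t)-\theta)
$$

satisfies $\sup_t\|Q(t)\|=O(1)$.

*3) The average age.* Take time averages along any sequence for which they exist. The drift of $Q$ is $X-w(1-\gamma s)Q$. By (19) and the Cauchy–Schwarz inequality,

$$
k\langle Q\rangle=\langle X\rangle+\gamma w\langle(s-s^*)Q\rangle=X^*+O(N^{-1/2}).
$$

Idle devices contribute $\nu\langle s\rangle\theta^2/2$ to $\langle b\rangle$, and waiting devices contribute $\theta\langle X\rangle+\langle Q\rangle$. Devices in service contribute at most $1/\nu$, since $b_n\ge0$ has drift $1-\nu\sigma_nb_n$. Thus

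$$
\langle b\rangle\le\frac1\nu+\frac1T\left(\frac{\theta^2}{2}+\frac\theta k+\frac1{k^2}\right)+O(N^{-1/2})=\Psi(T)+O(N^{-1/2}).
$$

Finally, the success times are independent of the arrivals. The packet delivered at the latest success therefore has mean age at most $1/\lambda$ upon delivery, and $\mathbb E[\Delta_n(t)]\le\mathbb E[b_n(t)]+1/\lambda$. ∎

### F. Proof of Theorem 3

*1) Always-fresh packets.* Write $y=1-C/T$ and $\phi=1/k(T)$. Differentiating (2) gives

$$
2T^2\Psi'(T)=T^2-\nu^{-2}-\phi^2-2\phi^2\frac{1-y}{y}.
$$

At $T=T_\infty$, we have $T=\phi+1/\nu$, and the right-hand side becomes

$$
\frac{2\phi}{y}(yT-\phi)=\frac{2\phi}{\nu y}(1-\gamma).
$$

By strict convexity, $T^\circ=T_\infty$ if and only if $\gamma\le1$. The claim follows from $\Delta_{\rm S}=\Psi(T_\infty)$ and $\Delta^*=\Psi(T^\circ)$.

*2) The factor two.* From (3), we have $0<T_\lambda-\Delta_{\rm S}\le1/\lambda+1/\nu$. It suffices to show that $T_\lambda\le2\Delta^*$.

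If $T^\circ\ge T_\lambda$, this follows from $\Delta^*\ge\Psi(T^\circ)\ge T^\circ/2$. Otherwise, the arithmetic–geometric mean inequality gives $\Delta^*\ge\Psi(T^\circ)\ge1/k(T^\circ)\ge1/k(T_\lambda)$. Adding $\Delta^*\ge1/\lambda+1/\nu$ yields $2\Delta^*\ge T_\lambda$.

*3) The dense limit.* We have $1/k(T_\lambda)=T_\lambda-1/\lambda-1/\nu$ and $T_\lambda>C\to\infty$. Hence $T_\lambda-C=k(T_\lambda)T_\lambda/w\to1/w$. By part 2, $\Delta_{\rm S}=C+O(1)$. Next, for $h>0$,

$$
\Psi(C+h)=\frac C2+\left(\frac h2+\frac{C}{2w^2h^2}\right)+\frac1{2w^2h}+\frac1{2\nu^2(C+h)}.
$$

The expression in parentheses has minimum $3h_0/4$, attained at $h_0=(2C/w^2)^{1/3}$. The last two terms are positive, and at $h_0$ they are $O(\gamma^{-1/3})$. Since $T_\infty=C+O(1)$, the point $C+h_0$ is feasible for large $\gamma$. This proves the expansion of $\Delta^\circ$, and (9) then gives $\Delta_{\rm S}/\Delta^*\to2$. ∎

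## References

[1] B. Zhou and W. Saad, "Performance analysis of age of information in ultra-dense Internet of Things (IoT) systems with noisy channels," arXiv:2012.05109, 2020.

[2] B. Zhou and W. Saad, "Age of information in ultra-dense IoT systems: Performance and mean-field game analysis," arXiv:2006.15756, 2020.

[3] A. Maatouk, M. Assaad, and A. Ephremides, "Minimizing the age of information in a CSMA environment," arXiv:1901.00481, 2019.

[4] V. Tripathi, N. Jones, and E. Modiano, "Fresh-CSMA: A distributed protocol for minimizing age of information," arXiv:2212.03087, 2022.

[5] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," arXiv:1912.01473, 2019.

[6] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

[7] S. Fan and I-H. Hou, "Second-order analysis of CSMA protocols for age-of-information minimization," arXiv:2410.21473, 2024.

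[8] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612, 2026.

[9] S. Chakraborty, A. Li, Y. Ince, S. Baghaee, and E. Uysal, "ASTRA: Asynchronous age-aware satellite random access via mean-field control," arXiv:2605.18282, 2026.

[10] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020, 2019.

[11] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

[12] M. Rao, Y. Chen, B. C. Vemuri, and F. Wang, "Cumulative residual entropy: A new measure of information," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[13] T. F. Wrycza, "Variance in age at death equals average squared remaining life expectancy at death," *Demographic Research*, vol. 30, pp. 1405–1412, 2014.

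[14] A. Toomaj, S. M. Sunoj, and J. Navarro, "Some properties of the cumulative residual entropy of coherent and mixed systems," *J. Appl. Probab.*, vol. 54, 2017.
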